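# Characterizing the estimable invariant metrics of generative models through Precision Recall curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are scored in the feature space of a pretrained network, whose coordinates are largely arbitrary. The Precision Recall (PR) curve does not depend on these coordinates, and Sykes et al. (2024) showed how to estimate it consistently. In this paper we prove a converse. Consider any metric comparing two densities on $\mathbb R^d$, $d\ge2$, that is unchanged by invertible affine maps and by a single diffeomorphism with non-constant Jacobian determinant. We show that it has a consistent estimator if and only if it is a function of the PR curve that is continuous from one side. In that case one fixed nearest-neighbor estimate of the curve computes it. Under invariance by all diffeomorphisms, the same characterization holds for arbitrary atomless distributions, including those carried by low-dimensional manifolds. We also show that a divergence satisfying data processing is estimable exactly when it is weakly lower semicontinuous, and that extreme precision and recall have no consistent estimator, even for continuous densities.

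## 1 Introduction

We study the comparison of a real distribution $P$ with a generated distribution $Q$ from samples. In practice both are first mapped to a feature space. Appending an invertible layer to the feature extractor loses no information, so one would like the score of a model to be unaffected by it. The Fréchet Inception Distance (FID) lacks this property, whereas the PR curve of Sajjadi et al. (2018) has it.

The PR curve is far from being the only such quantity. The mass that $Q$ gives to the support of $P$, targeted by Kynkäänniemi et al. (2019), is also invariant. So are the dimension and topology of the supports, and the number of modes of the likelihood ratio. None of these is determined by the curve.

A usable metric must also be recoverable from samples. Building on Simon et al. (2019), Sykes et al. (2024) related several published scores to the end points of the PR curve. They proved that a $k$-nearest-neighbor (kNN) estimate of the curve is consistent, and argued that its end points are the hardest part to evaluate. Sykes et al. (2025) added rates under smoothness assumptions. These works unify known metrics one at a time. They leave open whether another invariant metric could see something that the curve misses, and which summaries of the curve can be estimated.

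We answer both questions.

1. An estimable metric that is invariant under affine maps and one diffeomorphism with non-constant Jacobian determinant must be a function of the PR curve. The functions that occur are exactly those that are continuous when the curve is approached from outside (Theorem 3.3). No formula, continuity or data processing inequality is assumed.
2. The split kNN curve, inflated by a small margin, estimates all these metrics simultaneously (Proposition 3.2).
3. For metrics invariant under all diffeomorphisms, the characterization extends to singular distributions (Theorem 3.4). Section 3.4 gives counterexamples when the hypotheses are relaxed.

Section 4 applies these results to metrics in current use.

## 2 Recap on PR curves and estimability

Let $\pi=(P,Q)$ be a pair of Borel probability measures on $\Omega=\mathbb R^d$. We observe independent i.i.d. samples $\mathcal X$ from $P$ and $\mathcal Y$ from $Q$, each of size $n$, and write $\mathbb E_\pi$ for the expectation. We use three classes of pairs, $\mathcal D\subset\mathcal A\subset\mathcal N$:

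- $\mathcal N$: both measures are atomless;
- $\mathcal A$: both have Lebesgue densities, denoted $p$ and $q$;
- $\mathcal D$: both have densities on $[0,1]^d$, with $p+q=2$.

Diffeomorphisms are $C^\infty$ and map $\mathbb R^d$ onto itself. We write $g\pi=(g_\#P,g_\#Q)$.

### 2.1 The PR curve as a risk function

For a classifier $f:\Omega\to[0,1]$, let $\mathrm{fpr}(f)=\int(1-f)\,dP$ and $\mathrm{fnr}(f)=\int f\,dQ$. Precision and recall at slope $\lambda\in(0,\infty)$ are $\alpha_\lambda=\min_f\{\lambda\,\mathrm{fpr}(f)+\mathrm{fnr}(f)\}$ and $\beta_\lambda=\alpha_\lambda/\lambda$ (Simon et al., 2019). We use the normalization
$$r_\pi(t)=\min_f\{t\,\mathrm{fpr}(f)+(1-t)\,\mathrm{fnr}(f)\},\qquad t\in[0,1],$$
so that $\alpha_\lambda=(1+\lambda)\,r_\pi\big(\tfrac{\lambda}{1+\lambda}\big)$. We call $r_\pi$ the *curve* of $\pi$. Larger curves correspond to closer distributions, and $r_{g\pi}=r_\pi$ for every diffeomorphism $g$.

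With $\eta=dP/d(P+Q)$, we have
$$t\,\mathrm{fpr}(f)+(1-t)\,\mathrm{fnr}(f)=t+\int f\,(1-t-\eta)\,d(P+Q),\tag{1}$$
$$r_\pi(t)=t-\int(\eta-1+t)_+\,d(P+Q).\tag{2}$$
Three standard facts follow.

**(F1)** The curve and the law $\nu$ of $\eta$ under $(P+Q)/2$ determine each other.

**(F2)** The set $\mathcal C$ of curves consists of all concave $r$ with $0\le r(t)\le\min(t,1-t)$. They are 1-Lipschitz, and each is attained in $\mathcal D$. Indeed, $s\mapsto\frac12(1-s-r(1-s))$, extended by $(\frac12-s)_+$ outside $[0,1]$, is convex. Its second derivative is a law $\nu$ on $[0,1]$ with mean $\frac12$. Take $p(x)=2F_\nu^{-1}(x_1)$ and $q=2-p$, where $F_\nu^{-1}$ is the quantile function.

**(F3)** The map $\pi\mapsto r_\pi(t)$ is upper semicontinuous for weak convergence, since it is also an infimum over continuous $f$. Considering rational $t$, the pairs with a given curve form a $G_\delta$ set.

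We write $\mathcal D_r,\mathcal A_r,\mathcal N_r$ for the pairs of each class whose curve is $r$.

### 2.2 Extreme values

Extreme precision and recall are $\alpha_\infty=\lim_{\lambda\to\infty}\alpha_\lambda$ and $\beta_0=\lim_{\lambda\to0}\beta_\lambda$. On $\mathcal A$ one has $\alpha_\infty=Q(p>0)$.

Coverage (Naeem et al., 2020), in its precision form $\hat\alpha_\infty^{cov}$, is the fraction of points of $\mathcal Y$ whose kNN ball within $\mathcal Y$ contains a point of $\mathcal X$. Every statement about $\alpha_\infty$ transfers to $\beta_0$ by exchanging $P$ and $Q$.

### 2.3 Invariance, estimability and earlier work

**Definition 2.1.** A *metric* on a class of pairs is any map $D$ from that class to a separable metric space $(M,\rho)$. It is *invariant* under $g$ if $D(g\pi)=D(\pi)$ for all $\pi$. It is *estimable* if there are Borel statistics $T_n$ that converge in probability to $D(\pi)$ for every $\pi$ in the class.

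Replacing $\rho$ by $\min(\rho,1)$, we assume $\rho\le1$.

**Invariance.** Known uniqueness theorems assume full invariance and a prescribed form. Qiao and Minematsu (2010) show that invariant integral functionals are $f$-divergences. Bauer et al. (2016) characterize Fisher–Rao among invariant Riemannian metrics. Here estimability replaces any assumption on the form.

**Topological criteria.** Le Cam and Schwartz (1960) gave an abstract criterion for estimability. Dembo and Peres (1994) gave a criterion for testing in the weak topology, which is necessary when the densities satisfy an integrability condition. Boeken et al. (2026) remove that condition for finite-precision tests. Our use of Baire's theorem belongs to this line of work; see also Cholaquidis et al. (2023) in total variation and Sutherland (2026) for conditional independence.

**One-sided inference.** Donoho (1988) showed that semicontinuous functionals admit one-sided confidence bounds that converge to the truth. Proposition 3.2 applies his idea to PR curves.

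**Uniform guarantees.** Aiyer et al. (2026) study evaluation with a sample size that does not depend on the distributions. The Kullback–Leibler (KL) divergence already fails that requirement. Definition 2.1 asks only for consistency, as Sykes et al. (2024) do.

## 3 Characterization of the estimable invariant metrics

### 3.1 Approaching the curve from outside

**Definition 3.1.** A map $\Phi:\mathcal C\to M$ is *outer continuous at $r$* if $\Phi(r_j)\to\Phi(r)$ whenever $r_j\ge r$ and $r_j\to r$ uniformly. It is *outer continuous* if this holds at every $r$.

Use the first $m=\lfloor n/2\rfloor$ points of each sample for training and the next $m$ for validation. For $z\in\Omega$, take the smallest closed ball centered at $z$ that contains at least $k$ training points. Let $s_n(z)$ be the proportion of these points that come from $\mathcal X$. The classifiers $f_c=\mathbf 1\{s_n\ge c\}$, $c\in\mathbb R$, are the kNN family of Sykes et al. (2024).

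With error rates computed on the validation points and $\tau_n=\sqrt{(\log n)/m}$, set
$$\hat r_n(t)=\min\Big\{t,\ 1-t,\ \tau_n+\min_c\big[t\,\widehat{\mathrm{fpr}}(f_c)+(1-t)\,\widehat{\mathrm{fnr}}(f_c)\big]\Big\}.$$
This is their estimator with a margin $\tau_n$ added. It takes finitely many values in $\mathcal C$, so $\Phi(\hat r_n)$ is a Borel statistic for every $\Phi$.

**Proposition 3.2.** *Let $k/n\to0$ and $k/\log n\to\infty$. For every pair $\pi$, we have $\hat r_n\ge r_\pi$ with probability at least $1-4/n^2$, and $\hat r_n\to r_\pi$ uniformly almost surely. Hence, almost surely, $\Phi(\hat r_n)\to\Phi(r_\pi)$ for all $\Phi$ that are outer continuous at $r_\pi$.*

The proof is in Appendix A. We fix such a sequence $k$, for instance $\lceil\sqrt n\rceil$.

### 3.2 One nonlinear layer forces the PR curve

**Theorem 3.3.** *Let $d\ge2$, and let $\sigma$ be a diffeomorphism whose Jacobian determinant is not constant. Let $D$ be a metric on $\mathcal A$ that is invariant under $\sigma$ and under all invertible affine maps. The following are equivalent.*

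1. *$D$ is estimable on $\mathcal A$.*
2. *$D(\pi)=\Phi(r_\pi)$ for an outer continuous $\Phi$.*
3. *$D(\pi)=\Phi(r_\pi)$ for some $\Phi$, and $\Phi(\hat r_n)\to D(\pi)$ almost surely for every $\pi\in\mathcal A$.*

For example, $\sigma$ may apply $u\mapsto u+\tanh u$ to each coordinate.

*Proof (sketch).* The full proof is in Appendix B. A Lie algebra computation shows that compositions of affine maps and $\sigma^{\pm1}$ approximate the flow of any compactly supported vector field. Such flows bring any pair arbitrarily close in $L^1$ to any other pair with the same curve. By Baire's theorem an estimable metric is nearly constant on some open subset of $\mathcal A_r$, and invariance spreads this to all of $\mathcal A_r$.

Outer continuity comes from a second application of Baire's theorem, in the weak topology. It uses the fact that every pair in $\mathcal D$ with curve $r'\ge r$ is a weak limit of pairs with curve $r$. ∎

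### 3.3 Singular distributions

Generators with a low-dimensional latent space have no density, so the class $\mathcal N$ matters in practice.

**Theorem 3.4.** *Let $d\ge2$, and let $D$ be a metric on $\mathcal N$ that is invariant under all diffeomorphisms. Then the three conditions of Theorem 3.3, with $\mathcal N$ in place of $\mathcal A$, are equivalent.*

*Proof (sketch).* The full proof is in Appendix C. Orbits are now dense only in the weak topology, in which the expectation of a Borel statistic can be discontinuous. We restore continuity by applying a random diffeomorphism, which leaves $D$ unchanged. ∎

### 3.4 Sharpness of the hypotheses

Each metric below is estimable and is not a function of the curve.

**Constant Jacobian.** The quantity $\iint\min(p(x),p(y))^2\,dx\,dy$ is invariant under every diffeomorphism with constant Jacobian determinant. Its integrand is dominated by $p(x)p(y)$, so it is $L^1$-continuous. It is therefore estimated by plugging in a universally $L^1$-consistent density estimate (Devroye and Györfi, 1985). It equals 1 exactly when $P$ is uniform on a set, so it varies among pairs with $P=Q$.

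Thus, for $d\ge2$, a group of diffeomorphisms containing the affine maps forces the conclusion of Theorem 3.3 *if and only if* it contains a map with non-constant Jacobian determinant.

**Dimension one.** The Kolmogorov–Smirnov distance is invariant under all diffeomorphisms of $\mathbb R$.

**Atoms.** The collision probability $\sum_xP(\{x\})^2$ is invariant, and is estimated by a U-statistic.

**One layer on $\mathcal N$.** The affine maps and $\sigma(x)=(x_1+x_1^3,x_2,\dots,x_d)$ generate only semialgebraic diffeomorphisms. These preserve the property that $P$ charges the zero set of some nonzero polynomial.

To test this property, check whether for some $j$ there are $\binom{d+j}{d}$ points of $\mathcal X$ on the zero set of a nonzero polynomial of degree at most $j$. If the property holds, this eventually happens. Otherwise it almost surely never does, because each new point lowers the dimension of the space of vanishing polynomials by one. Hence Theorem 3.4 needs more invariance than Theorem 3.3.

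## 4 Consequences for existing metrics

The numbered statements of this section are proved in Appendix D and hold for all $d\ge1$.

### 4.1 Extreme precision and recall

The curves $\min(t,1-t,\delta)$ have $\alpha_\infty=\beta_0=1$. As $\delta\downarrow0$ they decrease to the zero curve, for which $\alpha_\infty=\beta_0=0$. The extreme values are thus not outer continuous, and so not estimable. The obstruction persists in a much smaller model.

**Theorem 4.1.** *Let $Q$ be uniform on $[0,1]^d$, let $\varepsilon\in(0,1)$, and let $T_n$ be any statistics with values in $[0,1]$. There is a distribution $P$ with a continuous density on $[0,1]^d$ such that either*

- *$\alpha_\infty\le\varepsilon$ and $\mathbb E\,T_n>\frac12$ for infinitely many $n$, or*
- *$\alpha_\infty=1$ and $\mathbb E\,T_n\le\frac12$ for all large $n$.*

In worst-case asymptotic error, no estimator improves on the constant guess $\frac12$, even when $Q$ is known. In particular, the consistency theorem of Sykes et al. (2024), whose statement includes $\lambda=\infty$, cannot hold at that value. Sykes et al. (2025) state it for finite $\lambda$ only.

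Any prescribed modulus of continuity removes the obstruction.

**Proposition 4.2.** *Let $\omega$ be nondecreasing with $\omega(0+)=0$. Run coverage with $k\to\infty$, $k=o(\sqrt n)$ and $k\,\omega(n^{-1/(2d)})\to0$. Let $\pi\in\mathcal A$ be such that, at almost every zero $y$ of $p$, we have $p(x)=O(\omega(|x-y|))$ as $x\to y$. Then $\mathbb E_\pi|\hat\alpha_\infty^{cov}-\alpha_\infty|\to0$.*

The choice $k=\lceil\log n\rceil$ covers all Hölder densities at once.

### 4.2 Divergences

**Corollary 4.3.** *Let $D$ be defined on all pairs, with values in $[0,\infty]$. Suppose that $D(PK,QK)\le D(P,Q)$ for every Markov kernel $K$ on $\Omega$. Then $D$ is estimable if and only if it is lower semicontinuous for weak convergence.*

This covers total variation, KL and all Rényi divergences of order in $(0,\infty]$ (van Erven and Harremoës, 2014). The Rényi divergence of order zero is $-\log\alpha_\infty$. Extreme precision thus corresponds to the only order in $[0,\infty]$ that cannot be estimated.

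### 4.3 Scalar summaries and geometric scores

**F-scores and PR median.** The score $F_b=\max_t\frac{(1+b^2)\,r(t)}{b^2(1-t)+t}$ is continuous in $r$. So is the area $\frac12\int_0^\infty\beta_\lambda^2\,d\lambda$ under the PR curve, because $\beta_\lambda\le\min(1,1/\lambda)$. When $r\ne0$ the integrand is positive, so the slope that halves this area is continuous as well. Both summaries discussed by Sykes et al. (2024) are therefore estimable, the PR median on all pairs that are not mutually singular.

**Supports and dimension.** Let $d\ge2$. Two mutually singular densities can have disjoint or identical topological supports. Hence $Q(\operatorname{supp}P)$ is not a function of the curve, and is not estimable. Taking $Q=P$ in Theorems 3.3 and 3.4 shows that an estimable invariant of $P$ alone is constant. This rules out the number of connected components of the support on $\mathcal A$, and the Hausdorff dimension of $P$ on $\mathcal N$.

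### 4.4 Rates

The next statement extends a result of Antos et al. (1999) from the Bayes error to general summaries of the curve.

**Proposition 4.4.** *Suppose that $\Phi$ takes uncountably many values and that $T_n$ estimates $\Phi(r_\pi)$ consistently on $\mathcal D$. For every sequence $a_n\downarrow0$, there is $\pi\in\mathcal D$ such that $\mathbb P_\pi\{\rho(T_n,\Phi(r_\pi))>a_n\}>0.99$ for infinitely many $n$.*

## 5 Discussion and perspectives

### 5.1 What the characterization leaves out

A metric that sees more than the PR curve must either depend on the coordinates, as FID does, or rely on assumptions about the distributions. Both options can be reasonable. Our theorems concern population values and their consistent estimation. They do not rank estimators at a fixed sample size, and Proposition 4.4 shows that rates require further assumptions.

### 5.2 Rougher layers

The proof of Theorem 3.3 differentiates $\sigma$, so it does not cover piecewise linear activations. We do not know whether the theorem holds for every bi-Lipschitz $\sigma$ whose Jacobian determinant is not almost everywhere constant.

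## 6 Conclusion

Two requirements single out the PR curve: invariance under invertible layers, and the existence of a consistent estimator. The metrics that meet both are the outer continuous functions of the curve, and one inflated kNN curve estimates them all. The usual divergences and F-scores belong to this family. Extreme precision and recall do not.

## References

- Aiyer, S., Mansour, Y., Moran, S., Shao, H. (2026). A theoretical framework for statistical evaluability of generative models. arXiv:2604.05324.
- Andersén, E., Lempert, L. (1992). On the group of holomorphic automorphisms of $\mathbb C^n$. *Invent. Math.* 110.
- Antos, A., Devroye, L., Györfi, L. (1999). Lower bounds for Bayes error estimation. *IEEE TPAMI* 21.
- Bauer, M., Bruveris, M., Michor, P. (2016). Uniqueness of the Fisher–Rao metric on the space of smooth densities. *Bull. London Math. Soc.* 48.
- Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24.
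- Boeken, P., Skapinakis, E., Genin, K., Mooij, J. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.
- Cartan, É. (1909). Les groupes de transformations continus, infinis, simples. *Ann. Sci. ENS* 26.
- Cholaquidis, A., Moreno, L., Pateiro-López, B. (2023). On standardness and the non-estimability of certain functionals of a set. arXiv:2306.16295.
- Dembo, A., Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* 22.
- Devroye, L., Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View.* Wiley.
- Donoho, D. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16.
- Dvoretzky, A., Wald, A., Wolfowitz, J. (1951). Relations among certain ranges of vector measures. *Pacific J. Math.* 1.
- van Erven, T., Harremoës, P. (2014). Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory* 60.
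- Fulton, W., Harris, J. (1991). *Representation Theory: A First Course.* Springer.
- Kynkäänniemi, T., Karras, T., Laine, S., Lehtinen, J., Aila, T. (2019). Improved precision and recall metric for assessing generative models. *NeurIPS.*
- Le Cam, L., Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* 31.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
- Naeem, M. F., Oh, S. J., Uh, Y., Choi, Y., Yoo, J. (2020). Reliable fidelity and diversity metrics for generative models. *ICML.*
- Qiao, Y., Minematsu, N. (2010). A study on invariance of $f$-divergence and its application to speech recognition. *IEEE Trans. Signal Process.* 58.
- Sajjadi, M., Bachem, O., Lucic, M., Bousquet, O., Gelly, S. (2018). Assessing generative models via precision and recall. *NeurIPS.*
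- Simon, L., Webster, R., Rabin, J. (2019). Revisiting precision recall definition for generative modeling. *ICML.*
- Sutherland, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.
- Sykes, B., Simon, L., Rabin, J. (2024). Unifying and extending Precision Recall metrics for assessing generative models. arXiv:2405.01611.
- Sykes, B., Simon, L., Rabin, J., Fadili, J. (2025). A new perspective on precision and recall for generative models. arXiv:2511.02414.
- Teshima, T., Ishikawa, I., Tojo, K., Oono, K., Ikeda, M., Sugiyama, M. (2020). Coupling-based invertible neural networks are universal diffeomorphism approximators. *NeurIPS.*
- Torgersen, E. (1970). Comparison of experiments when the parameter space is finite. *Z. Wahrsch. Verw. Gebiete* 16.

## A Proof of Proposition 3.2: the inflated kNN curve

Condition on the training points. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), both empirical error rates are within $\tau_n$ of the true ones for all $c$, except with probability at most $4e^{-2m\tau_n^2}=4/n^2$. On this event, (1) with the choice $c=1-t$ gives
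$$r_\pi(t)\le\hat r_n(t)\le r_\pi(t)+2\tau_n+\int|s_n-\eta|\,d(P+Q)\qquad\text{for all }t.$$
By Borel–Cantelli this holds for all large $n$, almost surely. By Fubini and dominated convergence, it remains to show that $s_n(z)\to\eta(z)$ almost surely, for $(P+Q)$-almost every $z$.

By the Besicovitch differentiation theorem, almost every $z$ lies in the support of $P+Q$ and satisfies $P(B)/(P+Q)(B)\to\eta(z)$ as the closed ball $B$ centered at $z$ shrinks. If $z$ is an atom, this includes radius zero. Fix such a $z$. Its kNN radius tends to zero almost surely, because $k/n\to0$.

For $\varepsilon\in(0,1]$, Bernstein's inequality gives
$$\mathbb P\{|\mathrm{Bin}(m,u)-mu|>\varepsilon(mu+k)\}\le2e^{-\varepsilon^2k/3}.$$
Apply this to the counts of $m$ uniform variables in $[0,u]$, for $u=0,\frac1m,\dots,1$, and extend to all $u$ by monotonicity. Then use the quantile transform of the distance to $z$, and Borel–Cantelli. Almost surely, for large $n$ and every closed ball $B$ centered at $z$, the training count $N_{\mathcal X}(B)$ satisfies
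$$|N_{\mathcal X}(B)-mP(B)|\le\varepsilon(mP(B)+k)+2.$$
The same holds for $\mathcal Y$ and $Q$. The kNN ball contains at least $k$ points and $\varepsilon$ is arbitrary, so $s_n(z)-P(B)/(P+Q)(B)\to0$ for that ball. ∎

## B Proof of Theorem 3.3: characterization

Proposition 3.2 gives $2\Rightarrow3$, and $3\Rightarrow1$ is immediate. We prove $1\Rightarrow2$.

Let $G$ be the group generated by $\sigma$ and the invertible affine maps. Let $H$ be the group generated by the flows of compactly supported smooth vector fields.

### B.1 The group generated by one layer

The algebra below is a special case of the classification of primitive Lie algebras of vector fields (Cartan, 1909). The passage from fields to maps follows the method of Andersén and Lempert (1992). Teshima et al. (2020) prove related approximation theorems for invertible networks.

**Lemma B.1.** *The time-one flow of any compactly supported smooth vector field is a $C^1_{\rm loc}$ limit of elements of $G$.*

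*Proof.* Let $V_0$ be the linear span of the fields $g_*a$, where $g\in G$ and $a$ is an affine vector field. Each $g_*a$ is complete, with flow in $G$. Let $V$ be the closure of $V_0$ in $C^\infty_{\rm loc}$.

The space $V$ is $G$-invariant. Differentiating along the flow of $g_*a$ gives $[g_*a,V]\subset V$, where $[u,v]=Dv\cdot u-Du\cdot v$. By bilinearity and continuity, $V$ is a Lie algebra. We show that it contains every smooth field.

*Step 1: quadratic terms.* Let $v\in V$ and $x_0\in\mathbb R^d$. The field
$$x\mapsto s^{-2}\big(v(x_0+sx)-v(x_0)-sDv(x_0)x\big)$$
belongs to $V$. Letting $s\to0$, so does the quadratic Taylor term of $v$ at $x_0$.

The homogeneous quadratic fields form a $GL_d(\mathbb R)$-module $\mathcal Q=\mathcal Q_0\oplus\mathcal Q_1$. Here $\mathcal Q_0$ consists of the divergence-free fields, and $\mathcal Q_1$ of the fields $\ell(x)\,x$ with $\ell$ a linear form. For $d\ge2$ these two modules are irreducible and not isomorphic (Fulton and Harris, 1991, Lecture 15). Thus $V\cap\mathcal Q$ is one of $0,\mathcal Q_0,\mathcal Q_1,\mathcal Q$.

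*Step 2: $V\cap\mathcal Q\not\subset\mathcal Q_0$.* Let $J=\log|\det D\sigma|$, which is not constant. For an affine field $a$,
$$(\operatorname{div}\sigma_*a)\circ\sigma=\operatorname{div}a+a\cdot\nabla J.$$
If some $\partial_iJ$ is not constant, take $a=e_i$. Otherwise some $\partial_iJ$ is a nonzero constant, and we take $a=x_ie_i$. In both cases $w=\sigma_*a$ has non-constant divergence. At a point where $\nabla\operatorname{div}w\ne0$, its quadratic term is not in $\mathcal Q_0$.

*Step 3: $V\cap\mathcal Q\ne\mathcal Q_1$.* Otherwise $D^2w(x)(u,u)$ is parallel to $u$ for all $x$ and $u$. Let $\varphi_t$ be the flow of $w$ and let $\gamma(s)=\varphi_t(x+su)$ with $u\ne0$. Writing primes for derivatives in $s$,
$$\partial_t\gamma'=Dw\,\gamma',\qquad\partial_t\gamma''=Dw\,\gamma''+D^2w(\gamma',\gamma').$$
So $\gamma'\wedge\gamma''$ solves a homogeneous linear equation in $t$. It vanishes at $t=0$, hence for all $t$.

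Therefore $\varphi_t$ maps each line into a line, and onto it because $\varphi_t$ is a diffeomorphism of $\mathbb R^d$. By the fundamental theorem of affine geometry, $\varphi_t$ is affine. Then $w$ is affine, which contradicts its non-constant divergence. Hence $\mathcal Q\subset V$.

*Step 4: higher degrees.* For $j\ge2$,
$$[x_1^2e_1,\ x_1^je_2]=j\,x_1^{j+1}e_2,\qquad[x_1^je_2,\ x_2^2e_2]=2x_1^jx_2e_2,$$
$$[x_1^je_2,\ x_1x_2e_1]=x_1^{j+1}e_1-j\,x_1^jx_2e_2.$$
So $V$ contains $x_1^je_2$ and $x_1^je_1$ for every $j$. By linear changes of variables it contains $\ell(x)^ju$ for every linear form $\ell$ and vector $u$. These fields span the polynomial fields, which are dense in $C^\infty_{\rm loc}$.

*Step 5: from fields to maps.* Write $v\in V_0$ as a finite sum of fields $g_*a$, and let $g_t\in G$ be the composition of their time-$t$ flows. Then $g_t=\mathrm{Id}+tv+O(t^2)$ in $C^\infty_{\rm loc}$. Thus $g_t$ and its derivative form a consistent one-step scheme for the system $\dot x=v(x)$, $\dot L=Dv(x)L$. By the convergence theorem for such schemes, $(g_{1/j})^j$ tends in $C^1$ to the time-one flow of $v$, on every compact set where that flow is defined.

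Finally, a compactly supported field is a $C^\infty_{\rm loc}$ limit of fields in $V_0$. On any fixed compact set their time-one flows are eventually defined, and converge in $C^1$ to its flow. A diagonal argument concludes. ∎

### B.2 Density of orbits

A *box* is a product of nondegenerate compact intervals.

**Lemma B.2.** *Let $d\ge2$. Given disjoint boxes $B_1,\dots,B_N$ and disjoint boxes $B'_1,\dots,B'_N$, some $\psi\in H$ maps each $B_i$ affinely onto $B'_i$.*

*Proof.* The complement of a finite set in $\mathbb R^d$ is polygonally connected. So the centers of the $B_i$ can be moved to those of the $B'_i$ one at a time, along polygonal paths and without collision, passing through a third configuration if necessary. Cubes of a small side $s$ that follow these centers remain disjoint. Each straight move is the flow of a constant field, cut off outside a neighborhood of the swept region.

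Each $B_i$ is mapped affinely onto its concentric cube of side $s$ by the flow of a contracting diagonal affine field, cut off outside a small neighborhood of $B_i$. The same holds for each $B'_i$. Compose the contractions of the $B_i$, the moves, and the inverse contractions of the $B'_i$. ∎

**Lemma B.3.** *The $G$-orbit of any $\pi\in\mathcal A_r$ is dense in $\mathcal A_r$ for the $L^1$ norm.*

*Proof.* We first reduce to $H$. Suppose that diffeomorphisms $g_j$ tend to a diffeomorphism $\varphi$ in $C^1_{\rm loc}$. Let $p$ be a continuous density and let $f$ be the density of $\varphi_\#p$. By Scheffé's lemma,
$$\|(g_j)_\#p-f\|_1=\big\|p-(f\circ g_j)\,|\det Dg_j|\big\|_1\to0.$$
Push-forwards are isometries of $L^1$, so this extends to all densities. By Lemma B.1 the closure of a $G$-orbit is therefore $H$-invariant. It suffices to approximate any $\pi'\in\mathcal A_r$ by $\psi\pi$ with $\psi\in H$.

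Let $\mu=(P+Q)/2$. Partition $[0,1]$ into finitely many intervals $I_l$ of length at most $\varepsilon$, and pick $c_l\in I_l$. Let $\mu_l$ be the restriction of $\mu$ to $\{\eta\in I_l\}$. Then $P$ and $Q$ are within $2\varepsilon$ of $2\sum_lc_l\mu_l$ and $2\sum_l(1-c_l)\mu_l$, respectively. Define $\mu'_l$ from $\pi'$ in the same way. By (F1), $\mu_l$ and $\mu'_l$ have equal mass.

We claim that for all large $N$ there are boxes $B_{l,i}$, $i\le N_l$, all pairwise disjoint, with
$$\sum_l\Big\|\mu_l-\frac1N\sum_{i\le N_l}\mathrm{Unif}(B_{l,i})\Big\|_1\le\varepsilon.$$
To construct them, approximate the densities of the $\mu_l$ by their averages on finitely many cells of a fine grid. In each cell keep only the largest average. This at most doubles the error, since at almost every point at most one of the original densities is nonzero. Cut each cell into slabs of mass $1/N$, and discard the remainder, whose mass is below $1/N$. Then shrink the slabs slightly to make them disjoint.

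Do the same for $\pi'$ with the same $N$. Comparing masses gives $\sum_l|N_l-N'_l|\le2\varepsilon N$. Discard the surplus boxes and match the others by Lemma B.2. The resulting $\psi$ satisfies $\sum_l\|\psi_\#\mu_l-\mu'_l\|_1\le4\varepsilon$. Each component of $\psi\pi$ is then within $12\varepsilon$ of the corresponding component of $\pi'$. ∎

### B.3 The metric depends only on the curve

Let $T_n$ estimate $D$, let $(\theta_i)$ be dense in $M$, and fix $r\in\mathcal C$ and $\varepsilon>0$. The set $\mathcal A_r$ is closed in $L^1\times L^1$, and expectations of bounded statistics are continuous on it. The sets
$$F_{i,N}=\{\pi\in\mathcal A_r:\ \mathbb E_\pi\,\rho(T_n,\theta_i)\le\varepsilon\ \text{ for all }n\ge N\}$$
are therefore closed. By consistency they cover $\mathcal A_r$, and $\rho(D,\theta_i)\le\varepsilon$ on $F_{i,N}$.

By Baire's theorem, some $F_{i,N}$ has nonempty interior in $\mathcal A_r$. Every $G$-orbit in $\mathcal A_r$ meets it by Lemma B.3, so $D(\mathcal A_r)$ has diameter at most $2\varepsilon$. As $\varepsilon$ is arbitrary, $D$ takes a single value $\Phi(r)$ on $\mathcal A_r$.

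### B.4 Outer continuity

This part holds for all $d\ge1$ and uses only estimability on $\mathcal D$. The first lemma is a form of the comparison theorem of Blackwell (1953) and Torgersen (1970).

**Lemma B.4.** *Let $\pi$ be any pair, let $\pi'\in\mathcal N$, and suppose that $r_{\pi'}\le r_\pi+\delta$ with $\delta\ge0$. For every finite Borel partition $(C_i)$ there is a Borel partition $(A_i)$ with*
$$\sum_i|P'(A_i)-P(C_i)|\le2\delta,\qquad\sum_i|Q'(A_i)-Q(C_i)|\le2\delta.$$

*Proof.* Since $P'$ and $Q'$ are atomless, the set $S$ of vectors $(P'(A_i),Q'(A_i))_i$ over all partitions is compact and convex (Dvoretzky et al., 1951). Its support function at $(u,v)$ is $\int\chi(\eta')\,d(P'+Q')$, where $\chi(e)=\max_i\{u_ie+v_i(1-e)\}$.

On $[0,1]$, the function $\chi$ is an affine function plus $\sum_jc_j(e-s_j)_+$, with $c_j\ge0$ and $\sum_jc_j\le2\|u\|_\infty+2\|v\|_\infty$. The affine part has the same integral for every pair. By (2), the support function is at least
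$$\int\chi(\eta)\,d(P+Q)-\delta\sum_jc_j\ \ge\ \sum_i\big(u_iP(C_i)+v_iQ(C_i)\big)-2\delta(\|u\|_\infty+\|v\|_\infty).$$
By separation, $(P(C_i),Q(C_i))_i$ lies in $S+(K\times K)$, where $K$ is the $\ell^1$ ball of radius $2\delta$. ∎

**Lemma B.5.** *Let $U$ be a weak neighborhood in $\mathcal D$ of a pair $\pi$. There is $\delta>0$ such that every $r'\in\mathcal C$ with $r'\le r_\pi+\delta$ is the curve of a pair in $U$.*

*Proof.* Choose a partition of $[0,1]^d$ into small cubes $C_i$, and $\delta>0$, such that $U$ contains every $\pi''\in\mathcal D$ with $\sum_i|P''(C_i)-P(C_i)|\le6\delta$.

Take $\pi'\in\mathcal D_{r'}$ by (F2), and a partition $(A_i)$ of the unit cube by Lemma B.4. Then $\sum_i|\mathrm{Leb}(A_i)-\mathrm{Leb}(C_i)|\le2\delta$. Reassigning a set of measure at most $\delta$ makes these volumes equal. Since $p'\le2$, we then have $\sum_i|P'(A_i)-P(C_i)|\le6\delta$.

Define $p''$ on $C_i$ to be equimeasurable with $p'$ on $A_i$, and set $q''=2-p''$. This pair has curve $r'$ by (F1), and lies in $U$. ∎

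**Lemma B.6.** *Let $h_n$ be bounded statistics and $c\in\mathbb R$. Suppose that every $\pi\in\mathcal D_r$ satisfies $\mathbb E_\pi h_n\le c$ for all large $n$. Then there is $\delta>0$ such that, for every $r'\in\mathcal C$ with $r\le r'\le r+\delta$, some $\pi'\in\mathcal D_{r'}$ satisfies $\mathbb E_{\pi'}h_n\le c$ for all large $n$.*

*Proof.* The class $\mathcal D$ is compact and metrizable for the weak topology, which coincides on it with weak-$*$ convergence of densities in $L^\infty$. Bounded weak-$*$ convergence passes to tensor products, because product functions span a dense subspace of $L^1$. So $\pi\mapsto\mathbb E_\pi h_n$ is continuous on $\mathcal D$, and
$$F_N=\{\pi\in\mathcal D:\ \mathbb E_\pi h_n\le c\ \text{ for all }n\ge N\}$$
is closed.

These sets cover $\mathcal D_r$, which is a nonempty Polish space by (F2) and (F3). Baire's theorem gives $N$ and an open $U\subset\mathcal D$ with $\emptyset\ne U\cap\mathcal D_r\subset F_N$.

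Apply Lemma B.5 at a point of $U\cap\mathcal D_r$. It gives $\delta$ and, for each $r'$ as in the statement, a pair $\pi'\in U\cap\mathcal D_{r'}$. Since $r\le r'$, Lemma B.5 applied at $\pi'$ shows that every neighborhood of $\pi'$ meets $\mathcal D_r$. So $\pi'$ is in the closure of $U\cap\mathcal D_r$, hence in $F_N$. ∎

Now apply Lemma B.6 with $h_n=\rho(T_n,\Phi(r))$ and $c=\varepsilon$. Consistency at $\pi'$ gives $\rho(\Phi(r'),\Phi(r))\le\varepsilon$ whenever $r\le r'\le r+\delta$. Thus $\Phi$ is outer continuous, which completes the proof of Theorem 3.3. ∎

## C Proof of Theorem 3.4: singular distributions

It suffices to show that an estimable invariant $D$ is constant on each $\mathcal N_r$. Section B.4 and Proposition 3.2 then give the rest.

We use the weak topology throughout. The map $P\mapsto(P\otimes P)\{(x,x):x\in\Omega\}$ is upper semicontinuous, so $\mathcal N$ is a $G_\delta$ set. By (F3), $\mathcal N_r$ is Polish.

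**Lemma C.1.** *The $H$-orbit of any $\pi'\in\mathcal N_r$ is dense in $\mathcal N_r$.*

*Proof.* Let $\pi\in\mathcal N_r$ and $\varepsilon>0$. Choose a finite partition $(C_i)$ and points $z_i$ such that $\sum_iP(C_i)\delta_{z_i}$ is within $\varepsilon$ of $P$ in bounded Lipschitz distance, and likewise for $Q$. Lemma B.4 with $\delta=0$ gives a partition with $P'(A_i)=P(C_i)$ and $Q'(A_i)=Q(C_i)$.

Take compact sets $K_i\subset A_i$ whose union misses $(P'+Q')$-mass at most $\varepsilon$. Take a grid whose hyperplanes are $(P'+Q')$-null, fine enough that no cell meets two of the $K_i$. Shrink the cells that meet $\bigcup_iK_i$ to disjoint boxes, losing mass at most $\varepsilon$.

By Lemma B.2, some $\psi\in H$ sends each box associated with $K_i$ into the ball of radius $\varepsilon$ around $z_i$. Each component of $\psi\pi'$ is then within $6\varepsilon$ of the corresponding component of $\pi$. ∎

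**Lemma C.2.** *There is a random diffeomorphism $\varphi$ such that, for every $n$ and every bounded Borel $h$ on $\Omega^{2n}$, the random variable $W_\pi=\mathbb E_{\varphi\pi}h$ depends continuously in $L^2$ on $\pi\in\mathcal N$.*

*Proof.* For each open ball with rational center and radius, choose a smooth function that is positive on the ball and zero elsewhere. Enumerate the products of these functions with the coordinate vectors as $v_1,v_2,\dots$. Rescale them so that $\|v_j\|_{C^j}\le2^{-j}$ and $\sum_j\mathrm{Lip}(v_j)\le\frac12$. With $\xi_j$ independent and uniform on $[-1,1]$, set
$$\varphi=\mathrm{Id}+\sum_j\xi_jv_j.$$
This is the identity plus a smooth contraction, hence a diffeomorphism.

Let $f$ be a bounded Borel function on $\Omega^l$. We claim that $\bar f(x)=\mathbb E\,f(\varphi(x_1),\dots,\varphi(x_l))$ is continuous at every $x^0$ whose $l$ points are distinct.

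For each $i$, choose a rational ball that contains $x^0_i$ and none of the other points. Let $I$ index the $ld$ corresponding fields. Conditionally on $(\xi_j)_{j\notin I}$, the vector $(\varphi(x_i))_i$ equals $a(x)+L(x)\xi_I$, where $a$ and $L$ are continuous and $L(x^0)$ is diagonal and invertible. Its conditional law is uniform on a parallelepiped for $x$ near $x^0$, and is continuous in total variation at $x^0$. Dominated convergence proves the claim.

Take $f=h\otimes h$ and $l=4n$. Then
$$\mathbb E[W_\pi W_{\pi'}]=\int\bar f\ d\big(P^{\otimes n}\otimes Q^{\otimes n}\otimes P'^{\otimes n}\otimes Q'^{\otimes n}\big).$$
The product measure depends weakly continuously on $(\pi,\pi')$. For atomless pairs it gives no mass to tuples with a repeated point, so $\bar f$ is continuous almost everywhere. By the portmanteau theorem, $\mathbb E[W_\pi W_{\pi'}]$ is jointly continuous on $\mathcal N\times\mathcal N$. Expanding $\mathbb E(W_\pi-W_{\pi'})^2$ concludes. ∎

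Let $T_n$ estimate $D$, let $(\theta_i)$ be dense in $M$, and fix $\varepsilon>0$. Define an event depending on $\varphi$, and a set of pairs, by
$$E_{i,N}(\pi)=\big\{\mathbb E_{\varphi\pi}\,\rho(T_n,\theta_i)\le\varepsilon\ \text{ for all }n\ge N\big\},\qquad F_{i,N}=\big\{\pi\in\mathcal N_r:\ \mathbb P(E_{i,N}(\pi))\ge\tfrac12\big\}.$$

Since $D(\varphi\pi)=D(\pi)$, consistency gives $\rho(D,\theta_i)\le\varepsilon$ on $F_{i,N}$. Conversely, if $\rho(D(\pi),\theta_i)<\varepsilon$, the events $E_{i,N}(\pi)$ increase with $N$ to the sure event. So the sets $F_{i,N}$ cover $\mathcal N_r$.

They are also closed. Let $\pi_j\in F_{i,N}$ tend to $\pi\in\mathcal N_r$. By Lemma C.2 and diagonal extraction, we may assume that almost surely, for every $n$,
$$\mathbb E_{\varphi\pi_j}\,\rho(T_n,\theta_i)\to\mathbb E_{\varphi\pi}\,\rho(T_n,\theta_i).$$
Up to a null set, $E_{i,N}(\pi)$ then contains $\limsup_jE_{i,N}(\pi_j)$, which has probability at least $\frac12$.

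By Baire's theorem some $F_{i,N}$ has nonempty interior in $\mathcal N_r$, and by Lemma C.1 every orbit in $\mathcal N_r$ meets it. Hence $D(\mathcal N_r)$ has diameter at most $2\varepsilon$, for every $\varepsilon>0$. ∎

## D Proofs for Section 4

**Proof of Theorem 4.1.** Here $\alpha_\infty=\mathrm{Leb}\{p>0\}$. Let $\mathcal K$ be the set of continuous densities on the cube with $\mathrm{Leb}\{p>0\}\le\varepsilon$. It is nonempty, and closed for the uniform norm by Fatou's lemma.

Suppose that the first alternative fails for every $p\in\mathcal K$. Baire's theorem gives $N$, $p_0\in\mathcal K$ and $\delta>0$ such that
$$\mathbb E_pT_n\le\tfrac12\qquad\text{for all }n\ge N\text{ and all }p\in\mathcal K\text{ with }\|p-p_0\|_\infty<\delta.\tag{3}$$

Let $p_1$ be the density proportional to $(p_0-s)_+$, with $s>0$ so small that $\|p_1-p_0\|_\infty<\delta/2$. The cube is connected and $p_0$ vanishes somewhere, so $\{0<p_0<s\}$ has some measure $\kappa>0$. Hence $\mathrm{Leb}\{p_1>0\}\le\varepsilon-\kappa$.

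Take a continuous $\mathbb Z^d$-periodic function $f\ge0$ with mean 1, which is positive on a subset of the cube of measure at most $\kappa$. For a small fixed $\theta>0$ and every integer $j\ge1$, the density $(1-\theta)p_1(x)+\theta f(jx)$ lies in $\mathcal K$, within $\delta$ of $p_0$.

As $j\to\infty$ these densities converge weak-$*$ in $L^\infty$ to $p_*=(1-\theta)p_1+\theta$. As in Lemma B.6, the expectations converge. So (3) gives $\mathbb E_{p_*}T_n\le\frac12$ for all $n\ge N$. Since $p_*>0$, the second alternative holds. ∎

**Proof of Proposition 4.2.** Condition on $Y_1=y$, where $y$ is a Lebesgue point of $p$ and $q$ with $q(y)>0$. Let $B$ be its kNN ball within $\mathcal Y$. Binomial concentration gives $n\,q(y)\,\mathrm{Leb}(B)/k\to1$ in probability. In particular, the radius of $B$ is below $n^{-1/(2d)}$ with probability tending to one.

Given $B$, the point $y$ is covered with probability $1-(1-P(B))^n$. If $p(y)>0$, then $nP(B)\to\infty$ in probability. If $p(y)=0$, then for almost every such $y$ we have $nP(B)=O_{\mathbb P}\big(k\,\omega(n^{-1/(2d)})\big)$, which tends to zero.

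By dominated convergence, $\mathbb E\,|\mathbf 1\{Y_1\text{ is covered}\}-\mathbf 1\{p(Y_1)>0\}|\to0$. Exchangeability and the law of large numbers conclude. ∎

**Proof of Corollary 4.3.** By the theorem of Blackwell (1953), $\pi'$ is the image of $\pi$ under a Markov kernel if and only if $r_{\pi'}\ge r_\pi$. So $D(\pi)=\Phi(r_\pi)$ with $\Phi$ nonincreasing. By Section B.4 and Proposition 3.2, $D$ is estimable if and only if $\Phi$ is outer continuous.

Suppose that $\Phi$ is outer continuous and that $\pi_j\to\pi$ weakly. By (F3) and the Lipschitz bound, $r_{\pi_j}\le r_\pi+\delta_j$ for some $\delta_j\downarrow0$. Hence
$$D(\pi_j)\ge\Phi\big(\min(t,\,1-t,\,r_\pi+\delta_j)\big)\to D(\pi).$$

Conversely, suppose that $D$ is lower semicontinuous, and let $c<\Phi(r)$. Apply Lemma B.5 to the neighborhood $\{D>c\}$ of a pair in $\mathcal D_r$. This gives $\delta>0$ such that $c<\Phi(r')\le\Phi(r)$ whenever $r\le r'\le r+\delta$. ∎

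**Proof of Proposition 4.4.** Suppose that no such pair exists. For each $r$, apply Lemma B.6 with $h_n=\mathbf 1\{\rho(T_n,\Phi(r))>a_n\}$ and $c=0.99$. Under the resulting $\pi'$, the statistic $T_n$ is eventually within $a_n$ of $\Phi(r)$ with probability at least $0.01$, and it converges in probability to $\Phi(r')$. So $\Phi(r')=\Phi(r)$ on the band $r\le r'\le r+\delta$.

Every such band contains a curve that is a minimum of finitely many affine functions with rational coefficients. There are countably many such curves, so $\Phi$ has countable range, a contradiction. ∎
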